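# Testing Fourier Sparsity on One Random Subspace

Claude

*Autonomous unpublished manuscript*

## Abstract

A Boolean function is $s$-Fourier sparse if it has at most $s$ nonzero Fourier coefficients. Ghosh, Maitra and Roy (ICLR 2026) gave a non-adaptive tester for this property under Hamming distance with $\widetilde O(s^4+s^2/\epsilon)$ queries. Their proof combines an implicit sampler, a bound on Fourier dimension, and compressed sensing.

We give a short proof of their theorem that uses none of these tools. The tester reads the function on one random affine subspace and accepts if the restriction is $s$-Fourier sparse. The analysis rounds the Fourier coefficients and computes two moments of the rounding error. It is self-contained and gives $O(s^4+1/\epsilon)$ queries with one-sided error. Two further estimates show that the same tester works with $O(s^2+1/\epsilon)$ queries.

## 1 Introduction

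Many algorithms for learning a Boolean function $f:\mathbb F_2^n\to\{-1,+1\}$ work with its Fourier expansion

$$f(x)=\sum_{\alpha\in\mathbb F_2^n}\widehat f(\alpha)\chi_\alpha(x),\qquad \chi_\alpha(x)=(-1)^{\langle\alpha,x\rangle}.$$

Write $\operatorname{sp}(f)$ for the number of nonzero coefficients, and call $f$ *$s$-Fourier sparse* if $\operatorname{sp}(f)\le s$. Such functions can be learned efficiently from queries (Kushilevitz & Mansour (1993)), although the number of queries must grow with $n$. Checking whether the sparsity assumption holds is cheaper: it can be done at a cost independent of $n$.

> **Problem Statement:** The input is an integer $s\ge1$, a number $\epsilon>0$, and an oracle for $f:\mathbb F_2^n\to\{-1,+1\}$. Accept if $f$ is $s$-Fourier sparse. Reject if $f$ is *$\epsilon$-far*, meaning that
> $$\Pr_x[f(x)\ne g(x)]\ge\epsilon$$
> for every $s$-Fourier sparse Boolean function $g$.

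**Related Work.** Gopalan et al. (2011) introduced this problem and solved it with $\widetilde O(s^{14}+s^6/\epsilon^2)$ queries. Yaroslavtsev & Zhou (2020) and Ghosh & Roy (2025) studied a Euclidean version, in which the sparse approximation need not be Boolean.

For Hamming distance, the best earlier bound we know is the main theorem of Ghosh, Maitra & Roy (2026, Theorem 1.1): a non-adaptive tester with $\widetilde O(\max\{s^2,1/\epsilon\}\cdot s^2)$ queries. We know of no other proof of it. Their tester locates heavy Fourier coefficients by hashing, evaluates the corresponding characters by self-correction, recovers the linear relations among them, and then learns the function by $\ell_1$-minimization. The last stage relies on the dimension bound of Sanyal (2019) and the restricted isometry theorem of Haviv & Regev (2017).

Restricting to a random subspace is a familiar way to test a property, going back at least to low-degree testing (Alon et al. (2005)). It has also been used for Fourier dimension; see Chen (2026) and the work of Alekseychuk and Konyushok described there. Our analysis borrows from three sources.

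- Gopalan et al. (2011) proved that the coefficients of a sparse Boolean function lie on a grid. They also used random hashing of frequencies, and they rounded coefficients to the grid to obtain a Boolean function when the Fourier tail is already known to be very small.
- Bhattacharyya et al. (2012, Lemmas 15 and 16) analyzed a subspace test for odd-cycle-freeness through the variance of a restricted coefficient and the fourth moment of the restricted spectrum. We use the same two quantities.
- Haviv & Regev (2015, Lemma 4.1), building on Gur & Tamuz (2013), showed that a sparse non-Boolean function usually stays non-Boolean on a random subspace. This observation appears in our last step.

All the facts we need from these works are proved below.

**Our Contributions.** We apply the two moment calculations to the *rounding error* of $f$. They show that this error vanishes identically on most subspaces where the test accepts, and soundness follows at once. This gives the theorem of Ghosh, Maitra and Roy for all $s$ and $\epsilon$, with one-sided error and without logarithmic factors.

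**Theorem 1.1. (Upper bound)** *There is a non-adaptive algorithm making $O(s^4+1/\epsilon)$ queries that always accepts an $s$-Fourier sparse Boolean function and rejects an $\epsilon$-far one with probability at least $2/3$.*

Sections 2 and 3 contain the whole proof. Section 4 is an optional refinement.

**Theorem 1.2. (Sharper upper bound)** *Theorem 1.1 holds with $O(s^2+1/\epsilon)$ queries.*

Ghosh, Maitra and Roy also state a separate $\Omega(s)$ lower bound, which we neither use nor reprove.[^1]

[^1]: In the submission version, whose numbering we follow, that bound rests on Lemma 4.2. The lemma asserts that $(-1)^{\langle Lx,\varphi(y)\rangle}$ has sparsity at most $r\cdot\operatorname{rank}(L)$, and it is false as stated. Take $r=16$, let $\varphi$ enumerate the standard basis, and let the rows $\ell_w$ of $L$ list a $4$-dimensional subspace. The function is then $\sum_w\mathbf 1[y=w]\chi_{\ell_w}(x)$, which has sparsity $256>64$.

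## 2 Preliminaries

Below, $u$ is any real-valued function on $\mathbb F_2^n$, and points are chosen uniformly.

- **Norms.** We write $\widehat u(\alpha)=\mathbb E[u\chi_\alpha]$ and $\|u\|_2^2=\mathbb E[u^2]=\sum_\alpha\widehat u(\alpha)^2$. By Cauchy–Schwarz, $\|u\|_\infty\le\sqrt{\operatorname{sp}(u)}\,\|u\|_2$.

- **Fourth moment.** Put $Q(u)=\sum_\alpha\widehat u(\alpha)^4$. Expanding in characters gives the standard identity
$$Q(u)=\mathbb E_{x,y,z}\,[u(x)u(y)u(z)u(x+y+z)].$$

- **Restriction.** Let $N=2^d$. Choose $A\in\mathbb F_2^{n\times d}$ and $b\in\mathbb F_2^n$ uniformly and independently, and put $T(z)=Az+b$ for $z\in\mathbb F_2^d$. We do not require $T$ to be injective or $d\le n$. The restriction $u_T=u\circ T$ has the expansion
$$u_T=\sum_\alpha\widehat u(\alpha)\chi_\alpha(b)\,\chi_{A^\top\alpha}.\tag{1}$$

- **Sampling.** For distinct $x,y,z$, the vectors $(x,1),(y,1),(z,1)$ are linearly independent over $\mathbb F_2$. The $N$ points $T(z)$ are therefore uniform and three-wise independent. In particular, the variance of a sample mean satisfies
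$$\mathbb E_T\big(\mathbb E_z[u_T(z)]-\mathbb E[u]\big)^2\le\|u\|_2^2/N.\tag{2}$$

- **Collisions.** Distinct frequencies $\alpha,\beta$ *collide* if $A^\top\alpha=A^\top\beta$, which happens with probability $1/N$. Fix $m$ frequencies in the support of $\widehat u$. If none of them collides with another frequency of the support, all $m$ survive in (1). Hence
$$\Pr[\operatorname{sp}(u_T)<m]\le m\operatorname{sp}(u)/N\qquad\text{for }1\le m\le\operatorname{sp}(u).\tag{3}$$

- **The grid.** Let $K$ be the power of two with $s\le K<2s$. A function is *granular* if all its Fourier coefficients lie in $\frac1K\mathbb Z$. Differences of granular functions are granular, and by (1) so are their restrictions.

**Lemma 2.1** (Gopalan et al. (2011))**.** *Every $s$-Fourier sparse Boolean function $g$ is granular.*

*Proof.* We claim that if $u$ is integer-valued and its expansion has fewer than $2^j$ nonconstant terms, then $2^j\,\mathbb E[u]\in\mathbb Z$. For $j=0$, the function is constant. For $j\ge1$, averaging gives a point $a$ at which at least half of these nonconstant characters equal $-1$. They cancel in $u(x)+u(x+a)$. This function is integer-valued, has mean $2\,\mathbb E[u]$, and has fewer than $2^{j-1}$ nonconstant terms, so the claim follows by induction.

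For each $\alpha$ with $\widehat g(\alpha)\ne0$, apply the claim to $u=g\chi_\alpha$ with $2^j=K$. □

## 3 A simple upper bound for testing Fourier sparsity

### 3.1 Proof outline of Theorem 1.1

The tester accepts when $f_T$ is $s$-Fourier sparse. Suppose this happens often. Round the coefficients of $f$ to the grid to obtain a real-valued function $h$, and put $e=f-h$.

Whenever the tester accepts, $e_T$ is granular. The coefficients of $e_T$ estimate those of $e$, so every coefficient of $e$ must be tiny. A fourth-moment bound then shows that, with high probability, all coefficients of $e_T$ are smaller than the grid spacing. A granular function with this property is zero. Thus $f$ and $h$ often agree on the *entire* subspace. This forces $h$ to be sparse, Boolean, and close to $f$, because a random subspace would expose the failure of any of these properties.

### 3.2 Proof of Theorem 1.1

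We first state the fourth-moment bound. Its short proof is in Section 3.3.

**Lemma 3.1.** *For every $u:\mathbb F_2^n\to\mathbb R$,*
$$\mathbb E_T[Q(u_T)]\le Q(u)+\frac{3\|u\|_2^4}{N}+\frac{\|u\|_\infty^2\|u\|_2^2}{N^2}.$$

> **Algorithm 1: SubspaceSparsityTester**
>
> **Input:** Sparsity $s$, size $N=2^d$, and an oracle for $f$
>
> **Output:** Accept or reject
>
> 1. Choose a uniformly random affine map $T:\mathbb F_2^d\to\mathbb F_2^n$.
> 2. Query $f(T(z))$ for all $z\in\mathbb F_2^d$, and compute the Fourier transform of $f_T$.
> 3. Accept if and only if $\operatorname{sp}(f_T)\le s$.

**Lemma 3.2** (Completeness)**.** *Algorithm 1 always accepts an $s$-Fourier sparse function.*

*Proof.* By (1), $\operatorname{sp}(f_T)\le\operatorname{sp}(f)$. □

**Lemma 3.3** (Soundness)**.** *Let $N\ge100K^4$. If Algorithm 1 accepts a Boolean function $f$ with probability at least $1/3$, then $f$ is within Hamming distance $4/N$ of an $s$-Fourier sparse Boolean function.*

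*Proof.* **Step 1: Round the coefficients.** Define $h$ by taking $\widehat h(\alpha)$ to be a nearest point of $\frac1K\mathbb Z$ to $\widehat f(\alpha)$. Put $e=f-h$ and $\sigma=\|e\|_2^2$. Since $0$ is a grid point, $|\widehat e(\alpha)|\le|\widehat f(\alpha)|$. Hence $\sigma\le1$ and $\|h\|_2\le2$. Every nonzero coefficient of $h$ has magnitude at least $1/K$, so
$$\operatorname{sp}(h)\le4K^2,\qquad \|e\|_\infty\le1+2\sqrt{\operatorname{sp}(h)}\le5K.\tag{4}$$
Let $\mathcal A$ be the event that the algorithm accepts. The function $h_T$ is always granular. On $\mathcal A$, so is $f_T$, by Lemma 2.1. Therefore *$e_T$ is granular on $\mathcal A$*.

**Step 2: The error often vanishes on the subspace.** Fix $\alpha$ and consider
$$X=\mathbb E_z\big[(e\chi_\alpha)(T(z))\big]=\chi_\alpha(b)\,\widehat{e_T}(A^\top\alpha).$$
On $\mathcal A$, this number is a grid point. Since $|\widehat e(\alpha)|\le1/(2K)$, no grid point is closer to $\widehat e(\alpha)$ than $0$ is. Applying (2) to $e\chi_\alpha$ gives
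$$\tfrac13\,\widehat e(\alpha)^2\le\mathbb E_T\big(X-\widehat e(\alpha)\big)^2\le\sigma/N.$$
It follows that $Q(e)\le\sigma\max_\alpha\widehat e(\alpha)^2\le3\sigma^2/N$. By Lemma 3.1 and $\|e\|_\infty^2\le25K^2\le N$,
$$\mathbb E_T[Q(e_T)]\le\frac{6\sigma^2}{N}+\frac{\|e\|_\infty^2\,\sigma}{N^2}\le\frac{7\sigma}{N}.\tag{5}$$
A nonzero granular function has $Q\ge K^{-4}$. Markov's inequality therefore gives
$$\Pr[\mathcal A\text{ and }e_T\not\equiv0]\le K^4\,\mathbb E_T[Q(e_T)].\tag{6}$$
The right side is at most $7/100<1/12$. So the event
$$\mathcal G=\{\text{the algorithm accepts and }h_T\equiv f_T\}$$
has probability greater than $1/3-1/12=1/4$.

**Step 3: Read off the properties of $h$.**

- *$h$ is $s$-Fourier sparse.* On $\mathcal G$ we have $\operatorname{sp}(h_T)\le s$. If $\operatorname{sp}(h)>s$, then (3) with $m=s+1$, together with (4), gives $\Pr[\mathcal G]\le(s+1)\operatorname{sp}(h)/N\le1/4$. This is a contradiction.

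- *$h$ is Boolean.* On $\mathcal G$ we have $(h^2-1)_T\equiv0$. As $h$ is $s$-Fourier sparse, $\operatorname{sp}(h^2-1)\le1+\binom s2\le s^2$. If $h^2-1\not\equiv0$, then (3) with $m=1$ gives $\Pr[\mathcal G]\le s^2/N\le1/4$. This is again a contradiction.

- *$h$ is close to $f$.* Let $u$ be the indicator of $\{f\ne h\}$, and let $\delta=\mathbb E[u]=\|u\|_2^2$. On $\mathcal G$ we have $u_T\equiv0$, so (2) gives $\delta^2/4\le\delta/N$. Thus $\delta\le4/N$. □

*Proof of Theorem 1.1.* Run Algorithm 1 with $N$ the least power of two that is at least $\max\{100K^4,5/\epsilon\}$. It makes $N=O(s^4+1/\epsilon)$ queries, all chosen in advance. Sparse functions are always accepted, by Lemma 3.2. Since $4/N<\epsilon$, Lemma 3.3 shows that an $\epsilon$-far function is accepted with probability less than $1/3$. □

### 3.3 Proof of Lemma 3.1

Over $\mathbb F_2$ we have $T(x+y+z)=Tx+Ty+Tz$. Hence
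$$\mathbb E_T[Q(u_T)]=\mathbb E_{x,y,z}\;\mathbb E_T\big[u(Tx)\,u(Ty)\,u(Tz)\,u(Tx+Ty+Tz)\big].$$
Three-wise independence determines the inner expectation.

- If $x,y,z$ are distinct, it equals $Q(u)\ge0$.
- If exactly two of them coincide, it equals $\|u\|_2^4$. Such triples form at most a $3/N$ fraction.
- If all three coincide, it equals $\mathbb E[u^4]\le\|u\|_\infty^2\|u\|_2^2$. Such triples form a $1/N^2$ fraction.

Adding the three contributions proves the lemma. □

## 4 A sharper upper bound for the same tester

Section 3 used the crude estimates $\operatorname{sp}(h)\le4K^2$ and $\sigma\le1$. We now improve both. Assume only that $N\ge200K^2$ and $\Pr[\mathcal A]\ge1/3$, and keep the notation of Lemma 3.3. Inequalities (4), (5) and (6) remain valid, since their proofs needed only $N\ge25K^2$.

**Lemma 4.1.** *Under these assumptions, $\operatorname{sp}(h)<2s$, $\|e\|_\infty^2\le16K$, and $\sigma\le256K/N$.*

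*Proof.* Suppose the support of $\widehat h$ contains a set $S$ of size $2s$. Call $\alpha\in S$ *lost* if $\widehat{f_T}(A^\top\alpha)=0$ or if $\alpha$ collides with another element of $S$. We have $|\widehat f(\alpha)|\ge1/(2K)$, so (2) applied to $f\chi_\alpha$ bounds the probability of the first event by $4K^2/N$. The second has probability at most $2s/N\le2K^2/N$. The expected number of lost elements is therefore at most $12sK^2/N$.

Elements that are not lost give distinct nonzero coefficients of $f_T$. So on $\mathcal A$ at least $s$ elements are lost, and Markov's inequality gives $\Pr[\mathcal A]\le12K^2/N<1/3$. This contradiction proves $\operatorname{sp}(h)<2s$. By (4), $\|e\|_\infty\le1+2\sqrt{2K}\le4\sqrt K$.

Next let $Y=\|e_T\|_2^2$. Applying (2) to $e^2$ gives $\mathbb E_T(Y-\sigma)^2\le16K\sigma/N$. On $\mathcal A$, the function $e_T$ is granular, so $Y\le K^2Q(e_T)$. Thus, for every $T$,
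$$\sigma\,\mathbf 1_{\mathcal A}\le K^2Q(e_T)+|Y-\sigma|.$$
Taking expectations and using (5) and Cauchy–Schwarz,
$$\frac\sigma3\le\frac{7K^2\sigma}{N}+4\sqrt{\frac{K\sigma}{N}}\le\frac\sigma{12}+4\sqrt{\frac{K\sigma}{N}}.$$
This rearranges to $\sigma\le256K/N$. □

### 4.1 Proof of Theorem 1.2

Run Algorithm 1 with $N$ the least power of two that is at least $\max\{200K^2,5/\epsilon\}$. Then $N=O(s^2+1/\epsilon)$, and completeness is Lemma 3.2.

Suppose $\Pr[\mathcal A]\ge1/3$. Substituting Lemma 4.1 into the first inequality of (5), and then applying (6), gives
$$\Pr[\mathcal A\text{ and }e_T\not\equiv0]\le(6\cdot256^2+16\cdot256)\frac{K^6}{N^3}<\frac{4\cdot10^5}{200^3}<\frac1{12}.$$
So again $\Pr[\mathcal G]>1/4$. Besides this, Step 3 of Lemma 3.3 needs only $(s+1)\operatorname{sp}(h)\le N/4$ and $s^2\le N/4$. Both hold, because $\operatorname{sp}(h)<2s$ and $N\ge200s^2$. Hence $h$ is an $s$-Fourier sparse Boolean function within distance $4/N<\epsilon$ of $f$, and $f$ is not $\epsilon$-far. □
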